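# Bounded Lifting: monotone bounds with a number of policy evaluations set by decisions rather than steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming for stochastic shortest paths slows down as trajectories get longer, even when few steps involve a real choice. Let $Z$ bound the optimal values. We say that a problem has *decision horizon* $K$ if, for some reference policy, every policy with regret $R$ departs from the reference at most $K(1+R/Z)$ times in expectation. We give an algorithm, Bounded Lifting, that does not know the reference and computes monotone upper and lower bounds within $\alpha\le Z$ of each other from $O(K\log(2KZ/\alpha))$ policy evaluations. This count has no further dependence on the number of states or the length of trajectories. Using known linear solvers, the expected arithmetic cost is $K$ times the input size, up to factors polylogarithmic in size, accuracy and ordinary horizon. For $K\ge4$, deterministic algorithms that see the dynamics only through policy evaluations need $\Omega(K\log(Z/\alpha))$ of them to estimate the optimal value, which our algorithm matches. Optimal stopping has $K=1$, and there each evaluation shrinks the error bound by a factor of $3/4$ on every finite Markov chain.

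## 1. Introduction

We consider planning in a finite Markov decision process with non-negative costs and an absorbing goal. McMahan, Likhachev and Gordon (2005) argued that a planner for this problem should maintain *monotone* upper and lower bounds. A monotone upper bound comes with a policy that achieves it, and the lower bound certifies how far that policy is from optimal. Their DS-MPI procedure finds a monotone upper bound in nearly linear time, with no guarantee of tightness. Their Bounded RTDP algorithm then closes the gap by Bellman backups. We ask how much work closing the gap requires.

The known answers depend polynomially on either the horizon or the number of states. Guarantees for value iteration grow with the length of trajectories (Bonet, 2007), as do those for its variance-reduced successors (Jin et al., 2024). Policy iteration can cross a long trajectory with one linear solve, but its guarantees also grow with the horizon (Scherrer, 2016), and it can take exponentially many iterations (Fearnley, 2010). Interior point methods depend only logarithmically on the horizon, but are far from linear time on sparse problems; van den Brand et al. (2021) obtain $\tilde O(|S|^2|A|+|S|^{2.5})$ in the discounted case. Dijkstra-like methods are fast, but their exactness guarantees need an optimal policy along which values always decrease (Vladimirsky, 2008).

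We show that the horizon can be replaced by the number of *decisions*. A step counts as a decision when it departs from a reference policy. The decision horizon $K$ bounds the number of such steps taken by reasonably good policies, for the best choice of reference. Our algorithm needs $O(K)$ policy evaluations to halve its error bound, and in the policy evaluation model this is optimal for deterministic algorithms. Methods based on options (Sutton et al., 1999) or passive dynamics (Todorov, 2006) also exploit a default behavior, but they must be given it. Here the reference appears only in the analysis, so $K$ is a property of the problem.

One consequence concerns the action gap (Farahmand, 2011). If the best action in each state beats the others by $\Delta$, then $\lceil 4Z/\Delta\rceil$ evaluations find the optimal policy exactly, however long its trajectories are.

Another concerns optimal stopping. McMahan et al. add a fallback action that ends the episode at a known cost. Deciding when to abandon a given policy for the fallback is a stopping problem, and it has $K=1$. Such problems include all linear complementarity problems with an $n\times n$ nonsingular M-matrix. The classical methods for these can take about $n$ linear solves (Chandrasekaran, 1970; Bokanowski et al., 2009). For symmetric matrices, Vladu (2025) reduced the count to $\tilde O(n^{1/3})$. For undirected graph Laplacians, Chen et al. (2021) obtained nearly linear time by recursive sparsification. We need $O(\log(1/\epsilon))$ solves for accuracy $\epsilon$, without symmetry. We also obtain nearly linear time for stopping on directed chains, with polylogarithmic dependence on horizon and accuracy. We know of no earlier algorithm with either guarantee.

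Our method raises a feasible lower bound, as in the primal-dual algorithm of Guillot and Stauffer (2020), and proceeds by scales, as in Gabow (1985). Its basic step is related to randomized ski rental (Karlin et al., 1994): a trajectory is interrupted at a rate proportional to the cost it accumulates.

## 2. Basic Results

A problem $\mathcal M=(S,A,P,c,\mathsf s,\mathsf g)$ has finitely many states and actions, costs $c(x,a)\ge0$, a start state $\mathsf s$ and a goal $\mathsf g$. Action sets may depend on the state. Let $N$ be the number of triples $(x,a,y)$ with $P^a_{xy}>0$. Vectors are indexed by non-goal states, and $P^av(x)=\sum_{y\ne\mathsf g}P^a_{xy}v(y)$.

A stationary policy is *proper* if it reaches $\mathsf g$ almost surely from every state. As usual, we assume that a proper policy exists and that each improper one has infinite cost from some state. The optimal value function $v^\star$ is then the unique solution of Bellman's equation, and a proper policy attains it (Bertsekas & Tsitsiklis, 1996). Throughout, $Z>0$ is a known bound with $v^\star\le Z$.

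The *slack* of an action with respect to $v$ is
$$\sigma_v(x,a)=c(x,a)+P^av(x)-v(x),$$
and we write $\sigma^\star$ for $\sigma_{v^\star}$. A vector $v$ is a *monotone lower bound* if all its slacks are non-negative. It is a *monotone upper bound* if every state has an action of non-positive slack. Such vectors do bound $v^\star$, and the greedy policy of a monotone upper bound costs at most that bound (McMahan et al., 2005, Theorems 1 and 2).

For any vectors $v$ and $w$, the difference $e=w-v$ satisfies
$$e(x)=\sigma_v(x,a)-\sigma_w(x,a)+P^ae(x).\tag{1}$$

**Lemma 1** *Suppose a stationary, possibly randomized policy never leaves a nonempty set $X$ of non-goal states. Then for every $v$, the policy's expected slack is positive at some state of $X$.*

**Proof:** Take a stationary distribution of the policy on $X$. Under it, the mean slack equals the mean cost. If this is not positive, then all actions used on the support cost nothing and stay in the support. Choose one such action at each state of the support, and follow a proper policy elsewhere. The result is improper and has finite cost everywhere, contrary to our assumption. □

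We now define the decision horizon. Let $\pi$ be any policy, possibly randomized and history-dependent, that reaches $\mathsf g$ from $x$ in a finite expected number of steps $T_\pi(x)$. Its *regret* is $R_\pi(x)=v_\pi(x)-v^\star(x)$. Given a map $\pi^\circ$ from states to actions, let $D_\pi(x)$ be the expected number of steps at which $\pi$ takes an action other than the one $\pi^\circ$ prescribes.

An integer $K\ge1$ is a **decision horizon** if there is a $\pi^\circ$ such that
$$D_\pi(x)\le K\left(1+R_\pi(x)/Z\right)\quad\text{for all such }\pi\text{ and }x.\tag{2}$$
The reference $\pi^\circ$ need not be optimal, or even proper. A number $H\ge1$ is a **step horizon** if $T_\pi(x)\le H(1+R_\pi(x)/Z)$ for all such $\pi$ and $x$. If all costs are at least $c_{\min}>0$, then $Z/c_{\min}$ is a step horizon. In a problem with discount factor $\gamma$, so is $1/(1-\gamma)$.

**Lemma 2** *Each of the following is a decision horizon:*

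*(a) $\lceil H\rceil$, for any step horizon $H$;*

*(b) $\lceil Z/\kappa\rceil$, if each state has at most one action costing less than $\kappa$;*

*(c) $\lceil Z/\Delta\rceil$, if each state has only one action with $\sigma^\star<\Delta$;*

*(d) $1$, if each state has at most one action that can lead anywhere but $\mathsf g$.*

**Proof:** Part (a) holds because $D_\pi\le T_\pi$. In the other cases, let $\pi^\circ$ choose the exceptional action wherever there is one. In (b), $\kappa D_\pi\le v_\pi\le Z+R_\pi$. In (c), regret is the expected sum of $\sigma^\star$ along the trajectory, so $\Delta D_\pi\le R_\pi$. In (d), the first departure ends the episode. □

For example, take a chain of $n$ states. At each one the agent may step toward the goal for $1/(2n)$, or jump there for $1$. Synchronous value iteration from zero needs $\Omega(n)$ sweeps to reach error $1/4$. Policy iteration from the policy that always jumps corrects one state per evaluation. Yet $K=1$.

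Our proofs use (2) through a potential function.

**Lemma 3** *If $K$ is a decision horizon with reference $\pi^\circ$, there is a vector $W$ with $0\le W\le K$ and*
$$W(x)-P^aW(x)\ge \mathbf 1[a\ne\pi^\circ(x)]-\frac KZ\,\sigma^\star(x,a).\tag{3}$$
*If $H$ is a step horizon, there is a vector $W'$ with $0\le W'\le H$ and $W'(x)-P^aW'(x)\ge1-(H/Z)\sigma^\star(x,a)$.*

**Proof:** Let $W(x)=\sup_\pi\,[D_\pi(x)-(K/Z)R_\pi(x)]$. It is at most $K$ by (2), and an optimal policy shows that it is non-negative. Consider taking $a$ at $x$ and then, from each successor, following a policy that nearly attains the supremum there. The first step adds $\mathbf 1[a\ne\pi^\circ(x)]$ to the departures and $\sigma^\star(x,a)$ to the regret. This gives (3). For $W'$, replace $D_\pi$ by $T_\pi$. □

## 3. Lifting a Monotone Lower Bound

Our unit of work is a *policy evaluation*. Its input is a vector $b$ and weights $\lambda(x,a)\ge0$ with $\sum_a\lambda(x,a)\le1$. These describe a policy that takes $a$ with probability $\lambda(x,a)$ and halts with the remaining probability. The policy must halt or reach $\mathsf g$ almost surely. The output is the solution of
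$$u(x)=b(x)+\sum_a\lambda(x,a)P^au(x),\tag{4}$$
together with all the numbers $P^au(x)$. Taking $\lambda=0$ gives an ordinary sweep of backups.

Algorithm 1 uses one evaluation to raise a monotone lower bound by up to $h>0$.

```
Lift(v, h):
  for each state x:
    a_x  ← an action minimizing σ_v(x, a)
    r(x) ← σ_v(x, a_x)
  F ← states with two or more actions of slack less than h
  solve  p(x) = 0                                      for x in F
         p(x) = (r(x) + h·P^{a_x}p(x)) / (r(x) + h)    for x not in F
  return v + h·p
```
*Algorithm 1: Lift*

We call the states in $F$ *frozen*. When discussing a lift, we abbreviate $P^{a_x}u(x)$ to $Pu(x)$.

To interpret $p$, follow the actions $a_x$ until reaching $F$ or $\mathsf g$. At each visit to an unfrozen state $x$, interrupt the trajectory with probability $r(x)/(r(x)+h)$. This process ends almost surely, since otherwise it would have a closed set on which $r=0$, contradicting Lemma 1. So the system has a unique solution, which is the probability of interruption. In particular $0\le p\le1$, and
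$$h(p-Pp)=r(1-p)\quad\text{outside }F.\tag{5}$$

Where $p$ is large, the bound rises substantially. Where $p$ is small, the trajectory is likely to reach $F$ or $\mathsf g$ while spending little slack, so the error is not much greater than it is there. The next theorem combines these two cases.

**Theorem 4** *Let $v$ be a monotone lower bound. Then $v'=\mathrm{Lift}(v,h)$ is a monotone lower bound, and $v'\ge v$. Further, suppose $w$ is a monotone lower bound and $E\ge h$ satisfies*
$$w-v\le E\ \text{ everywhere},\qquad w-v\le E-h\ \text{ on }F.$$
*Then $w-v'\le E-h/2$ everywhere.*

**Proof:** At a frozen state the value is unchanged and the successors' values do not fall, so no slack decreases. At an unfrozen state, every action other than $a_x$ has slack at least $h$ and loses at most $h$. By (5), the new slack of $a_x$ is $r(x)p(x)\ge0$. So $v'$ is a monotone lower bound.

Let $e=w-v$ and
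$$z=e-(E-h)-2hp.$$
We claim that $z\le0$. Suppose instead that $z$ has a positive maximum, attained on the set $X$. Since $z\le0$ on $F$, no state of $X$ is frozen. Since $e\le E$, we have $p<1/2$ on $X$.

By (1), $e-Pe\le r$. Also $(E-h)(1-P\mathbf 1)\ge0$. Together with (5), these give
$$z-Pz\le r-2r(1-p)=-r(1-2p)\le0\quad\text{on }X.$$
At a positive maximum we also have $z-Pz\ge0$, with equality only if every outcome of $a_x$ lies in $X$. Hence the actions $a_x$ never leave $X$, and $r=0$ on $X$. This contradicts Lemma 1 and proves the claim.

Averaging the inequalities $e\le E-h+2hp$ and $e\le E$ gives $e-hp\le E-h/2$. □

Call a monotone lower bound $w$ *$\theta$-separated* if each state has at most one action with $\sigma_w<\theta$. Lifting approaches every sufficiently separated bound at a fixed speed, without knowing any of them.

**Corollary 5** *Let $v$ be a monotone lower bound, let $w$ be $2h$-separated, and suppose $w-v\le E$. After $j$ lifts of height $h$,*
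$$w-v\le\max\{E-jh/2,\ h/2\}.$$

**Proof:** Put $E'=\max\{E,h\}$. A frozen state $x$ has two actions with $\sigma_v<h$, and one of them has $\sigma_w\ge2h$. Applying (1) to that action gives $w(x)-v(x)\le h-2h+E'$. So Theorem 4 applies with $E'$, and one lift yields the bound $\max\{E-h/2,h/2\}$. Now iterate. □

This already proves the claim about action gaps. Under the hypothesis of Lemma 2(c), $v^\star$ is itself $\Delta$-separated. Starting from zero, $\lceil4Z/\Delta\rceil$ lifts of height $\Delta/2$ give $0\le v^\star-v\le\Delta/4$. By (1), every slack is then within $\Delta/4$ of $\sigma^\star$, so the greedy policy is optimal.

## 4. Bounded Lifting

In general $v^\star$ is not separated, but Lemma 3 supplies a separated bound close to it. Algorithm 2 approaches such bounds at successively finer scales.

```
Main loop:
  v_ℓ ← 0;  Γ ← Z
  while Γ > α/(10K) do
    repeat 12K times:  v_ℓ ← Lift(v_ℓ, Γ/(8K))
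    Γ ← Γ/2
  ρ   ← CoinPolicy(v_ℓ, Γ)
  v_u ← value function of ρ
  return v_ℓ, v_u, greedy(v_u)

CoinPolicy(v, Γ):
  at each state x, the candidates are the actions with σ_v(x, a) ≤ Γ
  if there are two or more, toss a fair coin between a fixed pair of them
  otherwise take an action of least slack
```
*Algorithm 2: Bounded Lifting*

The last step must extract a policy from a lower bound. McMahan et al. point out that acting greedily on a lower bound can be arbitrarily bad, and the usual guarantees multiply the error by the number of steps (Hansen, 2011). The coin avoids that factor. Whenever the policy risks a mistake, it departs from the unknown reference with probability at least $1/2$, so (2) limits how often this happens.

**Theorem 6** *Let $K$ be a decision horizon. Let $v$ be any vector, monotone or not, with $0\le v^\star-v\le\Gamma\le Z/(8K)$. Then $\rho=\mathrm{CoinPolicy}(v,\Gamma)$ is proper, and $v_\rho\le v^\star+8K\Gamma$.*

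**Proof:** By (1), $|\sigma_v-\sigma^\star|\le\Gamma$. So every optimal action is a candidate, and every candidate has $\sigma^\star\le2\Gamma$. Let $U=v^\star+8\Gamma W$. By (3) and $8\Gamma K\le Z$,
$$\sigma_U(x,a)\le2\sigma^\star(x,a)-8\Gamma\,\mathbf 1[a\ne\pi^\circ(x)].$$
If $x$ has a single candidate, it is optimal, and the right side is at most zero. Otherwise at least one of the two chosen actions differs from $\pi^\circ(x)$, and the average of the right side is at most $4\Gamma-4\Gamma=0$.

Thus $\rho$ has non-positive expected slack for $U$ at every state. By Lemma 1 it is proper. Summing slacks along its trajectories gives $v_\rho\le U\le v^\star+8K\Gamma$. □

We can now prove the main result.

**Theorem 7** *Let $K$ be a decision horizon and $0<\alpha\le Z$. After $j$ passes through the main loop, which take $12Kj$ evaluations, $v_\ell$ is a monotone lower bound with $v^\star-v_\ell\le2^{-j}Z$. Algorithm 2 stops after*
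$$12K\left\lceil\log_2(10KZ/\alpha)\right\rceil+1$$
*evaluations. It returns monotone bounds with $v_u-v_\ell\le\alpha$ at every state, and a deterministic stationary policy that is $\alpha$-optimal from every state.*

**Proof:** Zero is a monotone lower bound, so by Theorem 4 every $v_\ell$ is one. The slacks can be updated from the output of each evaluation.

Suppose a pass begins with $v^\star-v_\ell\le\Gamma\le Z$. Let $h=\Gamma/(8K)$ and $w=v^\star-2hW$. By (3),
$$\sigma_w(x,a)\ge\left(1-\frac{2hK}Z\right)\sigma^\star(x,a)+2h\,\mathbf 1[a\ne\pi^\circ(x)].$$
Since $2hK=\Gamma/4\le Z$, the vector $w$ is $2h$-separated. It also satisfies $0\le v^\star-w\le\Gamma/4$ and $w-v_\ell\le\Gamma$. By Corollary 5, after $12K$ lifts we have
$$w-v_\ell\le\max\{\Gamma-6Kh,\ h/2\}=\Gamma/4.$$
Hence $v^\star-v_\ell\le\Gamma/2$, as required.

When the loop ends, $\Gamma\le\alpha/(10K)$, so Theorem 6 applies. It gives $v_u-v_\ell\le(8K+1)\Gamma\le\alpha$. The value function of $\rho$ has expected slack zero under $\rho$, so it is a monotone upper bound. Its greedy policy therefore costs at most $v_u$. □

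The algorithm need not be told $K$. For any guess, $v_\ell$ is a monotone lower bound, and $v_u$ is a monotone upper bound whenever $\rho$ is proper, which a graph search can check. So we may try $K=1,2,4,\dots$ until the observed gap is at most $\alpha$. This costs a constant factor more than using the smallest valid $K$.

## 5. Running Time and Optimal Stopping

### 5.1. Inexact Evaluation

We count arithmetic operations on real numbers. We use the nearly linear time solver for row diagonally dominant systems of Cohen et al. (2016; 2018), in the following form.

*Let $Q$ be a non-negative square matrix with at most $N$ rows and $N$ nonzero entries, and with row sums at most $1-\epsilon$. Given $b$ and $\delta\in(0,1/2)$, a randomized algorithm finds $\hat u$ with $\|\hat u-(I-Q)^{-1}b\|_\infty\le\delta\|b\|_\infty$, with high probability, in $N\log^{O(1)}(N/(\epsilon\delta))$ operations.*

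A residual of at most $\epsilon\delta\|b\|_\infty$ certifies this accuracy. By requesting accuracy $\epsilon\delta/2$ and repeating until that test passes, we may assume that the answer is always correct and that the cost bound holds in expectation.

**Theorem 8** *Given a decision horizon $K$, a step horizon $H$ and $0<\alpha\le Z$, monotone bounds with $v_u-v_\ell\le\alpha$, and an $\alpha$-optimal policy, can be computed in*
$$KN\log^{O(1)}(2NHZ/\alpha)$$
*expected arithmetic operations.*

**Proof:** By Lemma 2(a) we may assume $K\le\lceil H\rceil$. We modify Lift so that its system is well conditioned and solver error cannot destroy monotonicity.

Put $\gamma=1-1/H$ and $\delta=1/(16H)$. Let $p$ solve the system of Algorithm 1 with $\gamma P$ in place of $P$. Then $0\le p\le1$, and $h(p-\gamma Pp)=r(1-p)$ outside $F$. Compute $\hat p$ within $\delta$ of $p$, set
$$\tilde p=\max\{\hat p-3/16,\ 0\},$$
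and return $v+h\tilde p$. Note that $p-1/4\le\tilde p\le p$, so $\tilde p=0$ on $F$.

*Monotonicity.* As in Theorem 4, only the action $a_x$ at a state with $\tilde p(x)>0$ needs checking. There,
$$\tilde p-P\tilde p\le\tilde p-\gamma P\tilde p\le p-\gamma Pp+2\delta-\frac3{16H}\le\frac rh.$$
So its slack stays non-negative.

*Progress.* Assume the hypotheses of Theorem 4, and also that every slack of $w$ is at least $h/H$. Define $e$ and $z$ as in that proof, using the discounted $p$. By (1),
$$e-\gamma Pe\le r-h/H+E/H.$$
Also $(E-h)(1-\gamma P\mathbf 1)\ge(E-h)/H$. A positive maximum of $z$ would again be unfrozen and have $p<1/2$. There we would have $z-\gamma Pz\le-r(1-2p)\le0$, which is impossible since $\gamma<1$. So $z\le0$, and
$$e-h\tilde p\le e-hp+h/4\le E-h/4.$$
The proof of Corollary 5 now gives the bound $\max\{E-jh/4,\ 3h/4\}$ after $j$ modified lifts, for every $2h$-separated $w$ whose slacks are all at least $h/H$.

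*One pass.* With $h=\Gamma/(8K)$, take $w=v^\star-2hW-(h/H)W'$. Since $2hK+h\le3\Gamma/8\le Z$, Lemma 3 gives
$$\sigma_w(x,a)\ge2h\,\mathbf 1[a\ne\pi^\circ(x)]+h/H,\qquad 0\le v^\star-w\le3\Gamma/8.$$
After $28K$ modified lifts, $w-v_\ell\le\Gamma/8$. So each pass still halves $\Gamma$ if we replace $12K$ by $28K$.

*The upper bound.* By Theorem 6, the final policy $\rho$ has regret at most $Z$. Hence $v_\rho\le2Z$ and $T_\rho\le2H$. Let $c^\rho$ and $P^\rho$ be its costs and transitions, put $\eta=\Gamma/(3H)$ and $\epsilon=\eta/(6Z)$, and define $u$ by
$$u=c^\rho+\eta\mathbf 1+(1-\epsilon)P^\rho u.$$
Then $0\le u\le v_\rho+2H\eta\le3Z$. Compute $v_u$ within $\eta/4$ of $u$. It satisfies
$$v_u-P^\rho v_u\ge c^\rho+\eta-3Z\epsilon-\eta/2=c^\rho,$$
so it is a monotone upper bound. Also $v_u\le v_\rho+\Gamma$, which gives $v_u-v_\ell\le(8K+2)\Gamma\le\alpha$.

There are $O(K\log(2KZ/\alpha))$ solver calls, each with $O(N)$ further work. Every accuracy and discount parameter is at least inverse polynomial in $2HZ/\alpha$. □

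### 5.2. Optimal Stopping

In a *stopping problem*, each state has two actions. One continues along a Markov chain, and the other moves to the goal at cost $\psi(x)$. The chain need not reach the goal by itself. By Lemma 2(d), $K=1$, so Theorem 8 gives nearly linear time. The evaluation count has a particularly simple form.

**Theorem 9** *In a stopping problem, let $v$ be a monotone lower bound with $v^\star-v\le\Gamma$. Then $v^\star-\mathrm{Lift}(v,\Gamma/2)\le3\Gamma/4$.*

**Proof:** At a frozen state the stopping action has slack less than $\Gamma/2$, so $v^\star-v\le\psi-v<\Gamma/2$ there. Apply Theorem 4 with $w=v^\star$, $E=\Gamma$ and $h=\Gamma/2$. □

This yields an initialization for any planning problem that has a fallback action. Take any stationary policy, such as the possibly improper greedy policy of the deterministic relaxation, and keep only its actions and the fallback. Theorem 8 gives an upper bound within $\alpha$ of the cost of the best rule for abandoning that policy. The bound remains monotone when the other actions are restored.

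Theorem 9 also applies outside planning. A nonsingular *M-matrix* has non-positive off-diagonal entries and a non-negative inverse.

**Corollary 10** *Let $M$ be a nonsingular M-matrix, and let $z^\star$ solve the complementarity problem $z\ge0$, $Mz+q\ge0$, $z^\top(Mz+q)=0$. With $t+1$ linear solves one can find $z\ge0$ with $Mz+q\ge0$ and*
$$z^\star\le z\le z^\star+(3/4)^t\,\|q\|_\infty\,M^{-1}\mathbf 1.$$
*Each system is a principal submatrix of $M$ plus a non-negative diagonal matrix.*

**Proof:** Assume $q\ne0$, since otherwise $z^\star=0$. Compute $d=M^{-1}\mathbf 1>0$. Let $D=\mathrm{diag}(d)$, $\Lambda=\mathrm{diag}(M_{ii}d_i)$ and $Z=\|q\|_\infty$. The matrix $P=I-\Lambda^{-1}MD$ is non-negative, with row sums below one. Consider stopping on this chain with continuation costs $\Lambda^{-1}(q+Z\mathbf 1)\ge0$ and stopping cost $Z$.

The two slack vectors of $v=Z\mathbf 1-D^{-1}z$ are $\Lambda^{-1}(Mz+q)$ and $D^{-1}z$. So monotone lower bounds correspond to feasible $z$, and $v^\star$ corresponds to $z^\star$. Apply Theorem 9 $t$ times, starting from $v=0$. In each lift, $p(x)$ is explicit unless $x$ is unfrozen and $a_x$ continues. On those states the system matrix is a principal submatrix of $I-P+\mathrm{diag}(r/h)$. Undoing the diagonal scalings gives the stated form. □

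## 6. A Matching Lower Bound

Goyal and Grand-Clément (2023) proved lower bounds for first-order methods built from Bellman backups. A policy evaluation is more powerful, because it carries information across any number of steps. We show that the rate in Theorem 7 is nevertheless optimal, using a resisting oracle in the style of Nemirovski and Yudin (1983).

The algorithm knows the states, actions, costs, $K$ and $Z$. It learns about the transitions only through exact evaluations (4), chosen adaptively. Its other computation is unrestricted.

**Theorem 11** *Let $K\ge4$ be an integer. Suppose a deterministic algorithm uses at most $d$ evaluations on every problem with $v^\star\le Z$ and decision horizon $K$, and always returns an interval of length at most $\alpha$ containing $v^\star(\mathsf s)$. Then*
$$d\ge\frac K6\ln\frac Z\alpha-1.$$

**Proof:** *The problems.* Take layers $L_0,\dots,L_{d+1}$ of $m=K(d+1)$ states each, with $\mathsf s\in L_{d+1}$ and $K$ actions per state. Write $\nu$ for the uniform distribution on a layer.

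All actions in $L_0$ lead to the goal. They cost nothing on a fixed set $G_0$ of $m/K$ states, and cost $Z$ elsewhere. Let $\mu_0$ be uniform on $G_0$.

For $j\ge1$, actions in $L_j$ cost nothing. Action $a$ at $x$ leads to the goal with probability $1/K$. Otherwise it leads to $L_{j-1}$, with distribution
$$\nu+\xi(x,a)\,(\mu_{j-1}-\nu).$$
Here $\mu_{j-1}$ is a distribution with entries at most $K/m$, and $\xi(x,a)\in[-1/(K-1),1]$. These ranges keep all probabilities non-negative. Every policy takes at most $K$ steps in expectation and costs at most $Z$, so every such problem meets the hypotheses.

*The adversary.* We may assume there are exactly $d$ queries. Before query $j$, the adversary has fixed $\mu_0,\dots,\mu_{j-1}$, and has fixed $\xi$ on $L_1,\dots,L_{j-1}$. On receiving $(\lambda,b)$, it does the following.

1. It computes the solution $u^j$ of (4) as though $\xi$ were zero on $L_j,\dots,L_{d+1}$.

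2. It considers the distributions on $L_j$ that have entries at most $K/m$ and give each of $u^1,\dots,u^j$ the same mean as $\nu$ does. These form a polytope containing $\nu$. It takes a vertex $\mu_j$, with support $G_j$. There are $j+1$ equality constraints, so at most $j+1$ entries lie strictly between $0$ and $K/m$. Hence $|G_j|\le m/K+j+1\le2m/K$.

3. It sets $\xi=0$ on $L_j\setminus G_j$. At each $x\in G_j$, it gives $\xi=1$ to an action of least weight $\lambda(x,a)$. It gives the other actions a common non-positive value such that $\sum_a\lambda(x,a)\xi(x,a)=0$. Their total weight is at least $K-1$ times the least weight, so this value can be taken in $[-1/(K-1),0]$.

4. It returns $u^j$ and the numbers $P^au^j(x)$, using the fixed transitions through layer $j$ and $\xi=0$ above it.

These answers remain correct under all later choices. On $L_j$, step 3 ensures that $\xi$ cancels from (4). On a layer $L_i$ with $i>j$, step 2 of query $i-1$ ensures that $\mu_{i-1}$ and $\nu$ give $u^j$ the same mean, so $P^au^j$ does not depend on $\xi$ there. In particular, all $d$ answers are consistent with every choice of $\xi$ on $L_{d+1}$.

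*The values.* We claim that on each $L_j$ with $j\le d$, the function $v^\star$ takes one value outside $G_j$ and a value smaller by some $\delta_j>0$ on $G_j$. This holds on $L_0$ with $\delta_0=Z$. If it holds on $L_{j-1}$, then the value of taking $a$ at $x\in L_j$ and continuing optimally is a constant minus $\xi(x,a)\delta_j$, where
$$\delta_j=\left(1-\frac1K\right)\left(1-\frac{|G_{j-1}|}m\right)\delta_{j-1}\ge\left(1-\frac3K\right)\delta_{j-1}.$$
The largest $\xi$ at a state is $1$ on $G_j$ and $0$ elsewhere, which proves the claim.

The same formula for action values holds on $L_{d+1}$. Complete the problem once with $\xi=0$ throughout that layer, and once with $\xi=1$ for a single action at $\mathsf s$. The algorithm returns the same interval for both problems, and their values at $\mathsf s$ differ by $\delta_{d+1}$. Since $1-3/K\ge e^{-6/K}$ for $K\ge4$, we obtain $\alpha\ge Ze^{-6(d+1)/K}$. □

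By Theorem 7, $12K\lceil\log_2(Z/\alpha)\rceil$ evaluations suffice for the same task. So for $K\ge4$ and $\alpha\le Z/25$, its deterministic evaluation complexity is $\Theta(K\log(Z/\alpha))$.

## 7. Conclusions

Bounded Lifting closes the gap between monotone bounds using a number of policy evaluations governed by the decision horizon. It does not need to be told which steps are decisions, and the ordinary horizon enters its running time only through logarithms. For optimal stopping, it needs a constant number of linear solves per bit of accuracy.

The results have limits. When nearly every step offers several almost equally good actions, $K$ can be as large as the step horizon, and we gain nothing over value iteration. The lower bound does not cover randomized algorithms or algorithms that read the transition probabilities directly. Our time bound counts real arithmetic operations, and we have not tested the method experimentally. Finally, unlike Bounded RTDP, the algorithm works on the whole state space it is given. Whether the same running time can be achieved in terms of only the states relevant to $\mathsf s$ remains open.
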